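# Communication-Optimal Randomized Algorithms for Bayesian Kernel Selection in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Randomized multi-kernel federated learning rests on drawing one kernel from a distribution that depends on the data of all nodes. Under exponential weighting of kernels and their parameters, the weight of a kernel is its evidence (marginal likelihood), a high-dimensional integral that does not factor over the nodes. We determine the communication complexity of this problem up to logarithmic factors. For $P$ kernels with $M$ features each and any Lipschitz or smooth convex loss, $\tilde O(M^2/\varepsilon^2)$ bits per node give an evidence to relative error $\varepsilon$. Moreover, $\tilde O(PM^2)$ bits per node give a high-accuracy draw from the multi-kernel posterior. The sample size, the number of nodes and the condition number enter only through logarithms. Both bounds are optimal among all interactive protocols, already for two nodes and a hinge loss. The main tool is a Langevin process with geometrically spaced frictions, whose path costs $\tilde O(M)$ bits per unit time however stiff the losses are.

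**Index Terms**—Federated learning, kernel selection, marginal likelihood, log-concave integration, communication complexity.

## 1 INTRODUCTION

In federated learning, $K$ nodes fit a common model through a server while their data stay local. For kernel models, they must also agree on one of $P$ candidate kernels. Hong and Chae [1] proposed to draw this kernel at random from an exponentially weighted probability mass function (PMF). Their cheapest method replaces the global PMF by an average of local ones, and they observe that the two cannot be guaranteed to be close. Later work [2], [3] proved regret bounds for other selection rules.

The PMF in [1] is built from losses that each node records along its own iterates. We instead apply exponential weights to the entire comparator class, that is, to all pairs of a kernel and a common parameter. The result is the Bayesian posterior. It weights each kernel by its *evidence*, the standard criterion for Bayesian model comparison. The evidence integrates a product of local factors, and local evidences do not determine it. This raises the question: *how many bits must be exchanged to weigh the kernels correctly, or just to draw one with the correct probability?*

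We answer both parts up to logarithmic factors.

- One evidence can be estimated to relative error $\varepsilon$ with $\tilde O(M^2/\varepsilon^2)$ bits per node. No smoothness, good conditioning, warm start or similarity of the local data is required. The best previous bound known to us in this generality is $\tilde O(M^{3.5}+M^3/\varepsilon^2)$.
- A kernel and its parameter can be drawn within total variation $\varepsilon$ of the posterior with $\tilde O(PM^2)$ bits per node. Here the dependence on $1/\varepsilon$ is polylogarithmic.
- Matching lower bounds hold for arbitrary protocols. Even a choice between two kernels can cost as much as sending about $M$ models.

Existing federated samplers [4]–[6] target the parameter of a single model. To our knowledge, no tight communication bound was known for either of our tasks.

Several ideas are borrowed. The outer loop is Gaussian cooling [7] with annealed importance sampling [12]. The mixing proof adapts the accelerated $L^2$ theory of kinetic processes [13], [14]. The path simulation combines rejection sampling from shared randomness [15], [16] with rejection sampling of diffusions [17], [18]. The preconditioner resembles natural-gradient variational inference [19]. The lower bound uses the cavity method [22] and the sign symmetrization from the gap-Hamming problem [20] (see also [21]). The main new ingredients are the multi-friction process with its energy bound, and coordinates in which slow mixing is offset by a small number of annealing steps.

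Section 2 defines the problem and Section 3 reviews the baselines. Section 4 presents the algorithms, Section 5 proves the bounds, and Section 6 concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|_*$ the nuclear norm, and $\|\cdot\|_q$ the $L^q$ norm of a random variable. The letters $g$ and $G$ denote a standard Gaussian scalar and vector. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

## 2 PRELIMINARIES

### 2.1 Multi-kernel posterior

There are $n$ examples, split arbitrarily among the nodes. Example $j$ has a loss $\ell_j:\mathbb R\to\mathbb R$ and, for each kernel $i$, a feature vector $z_{ij}\in\mathbb R^M$. Define

$$f_i(x)=\frac{|x|^2}{2}+\sum_{j=1}^n\ell_j(\langle z_{ij},x\rangle),\qquad Z_i=\int e^{-f_i(x)}dx .$$

The posterior on pairs $(i,x)$ has density proportional to $e^{-f_i(x)}$. Kernel $i$ therefore has probability $Z_i/\sum_{i'}Z_{i'}$.

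**Assumption 1.** $|z_{ij}|\le1$, as for the random features in [1].

**Assumption 2.** For some $\Lambda\ge1$, each $\ell_j$ is convex with $|\ell_j(0)|\le\Lambda$. Either $\ell_j$ is $\Lambda$-Lipschitz, or $\ell_j'$ is $\Lambda$-Lipschitz and $|\ell_j'(0)|\le\Lambda$.

### 2.2 Communication model

All parties share randomness that is independent of the data. Local computation and interaction are unrestricted, and messages are prefix-free. The *overhead* is the expected number of bits that a node sends and receives, maximized over nodes and inputs.

For $\varepsilon\in(0,1/10]$, put $\mathcal N=2MKPn\Lambda/\varepsilon$. The notation $\tilde O$ hides powers of $\log\mathcal N$.

### 2.3 Standard facts

Let $X$ have density proportional to $e^{-U}$, with $U$ smooth and convex.

- **(S1)** If $U$ is $t$-strongly convex, the Poincaré constant is at most $1/t$. A 1-Lipschitz function deviates from its mean by more than $\sqrt{2a/t}$ with probability at most $2e^{-a}$ [23].
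- **(S2)** The Poincaré constant is at most $C\,\mathbb E|X-\mathbb EX|^2$ [24]. A real log-concave variable $Y$ has standard deviation at most $C\,\mathbb E|Y-m|$ for every $m$.
- **(S3)** Let $\mathcal L=\Delta-\langle\nabla U,\nabla\rangle$. The functions $\mathcal L\psi$ with $\psi\in C_c^\infty$ are dense among mean-zero $L^2$ functions, and $\mathbb E\|\nabla^2\psi\|_F^2\le\mathbb E(\mathcal L\psi)^2$ [23].

## 3 VANILLA METHODS

A centralized integration algorithm can be run in public, with the server adding up local answers to its queries. A function value then costs $\tilde O(1)$ bits per node, and a gradient costs $\tilde O(M)$. Table 1 lists the resulting overheads.

**TABLE 1.** Overhead for one evidence

| Method | Extra condition | Bits per node, up to logarithms |
|---|---|---|
| Send the data | common loss family | $nM$ |
| Value queries [8] | none | $M^{3.5}+M^3/\varepsilon^2$ |
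| Gradient queries [9] | condition number $\kappa$ | $(M^{7/3}\kappa+M^{13/6}\kappa^{7/6})/\varepsilon^2$ |
| Algorithm 1 | none | $M^2/\varepsilon^2$ (optimal) |

**Remark 1.** Recent gradient samplers have subpolynomial dimension dependence when the condition number is constant [10]. Here it can be of order $n$, and it is infinite for the hinge loss. The known lower bounds for integration and volume [9], [11] concern oracles, so they do not apply to nodes that know their entire local function.

## 4 PROPOSED METHODS

Fix one kernel, drop its index, and write $\pi=e^{-f}/Z$. Each node first convolves its losses with a Gaussian of standard deviation $\mathcal N^{-3}$. This changes $f$ by less than $\varepsilon/100$ everywhere, so it suffices to treat the smoothed problem.

We regard $|x|^2/2$ as $M$ further losses held by node 1. Then $f(x)=\sum_j\ell_j(\langle z_j,x\rangle)$ is smooth and 1-strongly convex, and $0\le\ell_j''\le\mathcal N^4$.

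Set $\delta=\mathcal N^{-C_0}$ and $\iota=\log(1/\delta)$, with $C_0$ large. A quantity is *negligible* if it is at most $\delta^c(\mathcal N\iota)^C$, with $c,C$ independent of $C_0$.

### 4.1 Choice of coordinates

A *frame* is a public affine change of coordinates. We keep the names $f$ and $\pi$ in every frame. Let

$$F(x,\Sigma)=\mathbb Ef(x+\Sigma^{1/2}G),\qquad H(x,\Sigma)=\nabla_x^2F(x,\Sigma).$$

Both are sums of local terms. Put $\eta=1/(4\iota)$, $R=\lceil4\iota^2\rceil$ and $\Sigma_0=\delta I$. For $r=0,\dots,R$:

1. Find $x_r$ with $|\nabla_xF(x_r,\Sigma_r)|\le\delta$ by the center-of-gravity method [25].
2. Add the local Hessians to get a symmetric $\hat H_r$ within $\delta$ of $H_r=H(x_r,\Sigma_r)$ in every entry.
3. Let $\Pi_r$ project onto the eigenvectors of $\Sigma_r^{1/2}\hat H_r\Sigma_r^{1/2}$ with eigenvalue above 1, and set

$$\Sigma_{r+1}^{-1}=(1-\eta)\Sigma_r^{-1}+\eta\,\Sigma_r^{-1/2}\Pi_r\Sigma_r^{-1/2}.\tag{1}$$

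The *first frame* is the one in which $N(x_R,\Sigma_R)$ is standard.

### 4.2 Multi-friction Markov step

Let $U$ be a convex potential whose Poincaré constant is at most $\sigma^2$, where $\sigma\ge1$. With $J=\lceil2\iota\rceil$ and independent Brownian motions $B_0,\dots,B_J$, consider

$$\begin{aligned}dX&=\Big(p+\sum_{l=0}^Jv_l\Big)ds,\qquad dp=-\nabla U(X)\,ds,\\ dv_l&=-\nabla U(X)\,ds-2^lv_l\,ds+2^{(l+1)/2}dB_l .\end{aligned}\tag{2}$$

The generator is a sum of Hamiltonian and Ornstein–Uhlenbeck generators. The process therefore preserves the product of $e^{-U}$ with standard Gaussian momenta.

The *step* $\mathcal K$ draws fresh Gaussian momenta and a time $\theta\in[0,\tau]$ with density $2(\tau-\theta)/\tau^2$, where $\tau=8\sigma$. It returns $X_\theta$. Lemmas 3 and 4 show how the nodes execute it.

### 4.3 Annealing and kernel selection

In a given frame, let $\pi_t=e^{-f-t|x|^2/2}/Z_t$. A *run* decreases $t$ from $T=2^{\lceil\log_2(1/\delta)\rceil}$ to $1/T$. It crosses each dyadic interval $[t/2,t]$ in $N(t)$ equal steps. Call the resulting values $t_0>t_1>\cdots$.

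The run starts at $y_0\sim N(0,I/T)$. It obtains $y_{a+1}$ from $y_a$ by $\lceil CJ\iota\rceil$ steps $\mathcal K$ with target $\pi_{t_{a+1}}$. For $t>1$, these steps use the coordinates $\sqrt t\,x$ and $\sigma=1$. For $t\le1$, they use $\sigma(t)=\min\{t^{-1/2},CD\}$. Here $D=M\iota^C$ is the bound of Lemma 1. The run returns its last point and

$$\hat Z=e^{-f(0)}(2\pi/T)^{M/2}\prod_a\exp\big((t_a-t_{a+1})|y_a|^2/2\big),\tag{3}$$

multiplied by the Jacobian of the frame.

**Algorithm 1** (evidence, with accuracy $\varepsilon_1\in[\varepsilon/2,1/10]$)

1. Compute the first frame.
2. Make $m=\lceil2\iota\rceil$ independent runs with $N(t)=\lceil C\sqrt{\iota\,r_1(t)}\rceil$, where $r_1(t)=\iota+\min\{2D,tD^2\}$. Keep their last points $X_1,\dots,X_m$.
3. Pass to the *second frame*, in which the Gaussian vector $\frac12G+\frac1{4m}\sum_{l=1}^m(1+g_l/\iota)X_l$ is standard. From now on use $D'=C\iota^4D$ in place of $D$.
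4. Make one run with $N(t)=\lceil C\iota^3r_2(t)/\varepsilon_1^2\rceil$, where $r_2(t)=\iota+2D'\min\{1,\sqrt t\}$. Output $\hat Z$.

**Algorithm 2** (kernel selection)

1. Apply Algorithm 1 with $\varepsilon_1=1/10$ to every kernel, obtaining $\bar Z_1,\dots,\bar Z_P$.
2. Draw $i$ with probability proportional to $\bar Z_i$. Compute a fresh estimate $\hat Z_i$ of the same accuracy, and accept $i$ with probability $\min\{1,\hat Z_i/(2\bar Z_i)\}$. Repeat until acceptance, at most $\lceil C\iota\rceil$ times.
3. Draw the parameter of kernel $i$ by one fresh run as in step 2 of Algorithm 1.

## 5 COMMUNICATION ANALYSIS

**Theorem 1.** Under Assumptions 1 and 2:

(i) Algorithm 1 with $\varepsilon_1=\varepsilon/2$ has overhead $\tilde O(M^2/\varepsilon^2)$. It satisfies $|\log\hat Z-\log Z|\le\varepsilon$ with probability at least $1-\varepsilon$.

(ii) Algorithm 2 has overhead $\tilde O(PM^2)$. Its output is within total variation $\varepsilon$ of the multi-kernel posterior.

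*Proof:* See Section 5.1. □

**Theorem 2.** Let $\lambda=\lceil C\log(MP/\varepsilon)\rceil$ for a large enough $C$, and suppose $M\ge\lambda^{12}$. There are $P$ linear kernels and a hinge loss with $\Lambda\le\lambda$ such that the following hold for two nodes and $n\le PM^2/\varepsilon^2$.

(i) Estimating $\log Z_1$ within $\varepsilon$ with probability $9/10$ requires overhead at least $M^2/(\varepsilon^2\lambda^{25})$.

(ii) For $P\ge2$ and $\varepsilon=1/10$, drawing the kernel index within total variation $1/10$ requires overhead at least $PM^2/\lambda^{25}$.

*Proof:* See Section 5.2. □

**Remark 2.** These theorems concern the total number of bits. Our protocols use many short exchanges, and we make no claim about running time. Theorem 2 is not a regret lower bound, since a learner can have small regret without following the posterior.

### 5.1 Proof of Theorem 1

For the analysis, normalize $\min f=0$. Let $X\sim\pi$. Integration by parts and convexity give $\mathbb Ef(X)\le M$. Rescaling about the minimizer gives $\mathbb Ee^{f(X)/2}\le2^M$, so $f(X)\le2M+2\iota$ with probability at least $1-\delta$.

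**Lemma 1.** The first frame costs $\tilde O(M^2)$ bits per node. In it, for $D=M\iota^C$,

$$\text{(a) }\ \mathbb Ef(G)\le D,\qquad\text{(b) }\ \mathbb E|X|^2\le D^2,\qquad\text{(c) }\ \operatorname{tr}\big(\operatorname{Cov}(X)^{1/2}\big)\le D.$$

*Proof:* We work in the original coordinates. Write $m_j=\langle z_j,x\rangle$, $s_j=|\Sigma^{1/2}z_j|$ and $h_j=\mathbb E\ell_j''(m_j+s_jg)$. Then $H=\sum_jh_jz_jz_j^{\mathsf T}\succeq I$ and $\nabla_\Sigma F=H/2$.

Suppose $(1-\eta)\Sigma\preceq\Sigma'\preceq\Sigma/(1-\eta)$. The density of $s_j'g$ is at most twice that of $s_jg$ on the event $g^2\le2\iota$. Hence $h_j'\le2h_j+\mathcal N^4\delta$. By symmetry,

$$H(x,\Sigma)/3\preceq H(x,\Sigma')\preceq3H(x,\Sigma).\tag{4}$$

By (1), $\Sigma_{r+1}-\Sigma_r=\frac\eta{1-\eta}\Sigma_r^{1/2}(I-\Pi_r)\Sigma_r^{1/2}$. By (4) and the choice of $\Pi_r$, each iteration raises $F(x_r,\Sigma_r)$ by $O(\eta M)$. Rounding is harmless by induction, because $\operatorname{tr}\Sigma_r\le2F(x_r,\Sigma_r)$. The initial value is negligible, so $F(x_r,\Sigma_r)\lesssim\iota M$. This proves (a). Comparing $F(x_r,\Sigma_r)$ with $F(x_r,(1-\eta)\Sigma_r)\ge0$ through (4) also gives

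$$\operatorname{tr}(H_r\Sigma_r)\lesssim\iota^2M.\tag{5}$$

Now fix $r$ and one loss, and omit the indices. The tangent to $\ell$ at $m+sg$ passes below $\ell(m)$ by a nonnegative amount whose mean is

$$\ell(m)-\mathbb E\ell(m+sg)+s^2h\le s^2h.$$

Average these tangents with the weights $1\pm\operatorname{sgn}g$, choosing the sign of $y-m$. For every $y$, this gives

$$\ell(y)\ge\ell(m)-2s^2h+(y-m)\,\mathbb E\ell'(m+sg)+|y-m|\,\mathbb E[\operatorname{sgn}(g)\ell'(m+sg)].$$

The last expectation equals $\int s\,\ell''(m+su)\,\mathbb P(g>|u|)\,du$. By the lower bound on Mills' ratio, it is at least $cs(h-\mathcal N^4\delta)/\sqrt\iota$.

Sum over the losses and use (5) and $|\nabla_xF(x_r,\Sigma_r)|\le\delta$. For every $x$,

$$\sum_jh_js_j|\langle z_j,x-x_r\rangle|\lesssim\sqrt\iota\,\big(f(x)+\iota^2M\big).\tag{6}$$

Negligible multiples of $|x-x_r|$ have been absorbed, since $|x-x_r|\le\sqrt{2f(x)}+\sqrt{2f(x_r)}$.

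Unrolling (1), and using $\Sigma_r^{-1/2}\Pi_r\Sigma_r^{-1/2}\preceq\hat H_r\Sigma_r\hat H_r$, gives

$$\Sigma_R^{-1}\preceq I+\sum_{r<R}\hat H_r\Sigma_r\hat H_r.\tag{7}$$

Let $V=\operatorname{Cov}(X)\preceq I$. The trace of the square root is monotone and subadditive. So the left side of (c) is at most $M+\sum_r\|V^{1/2}\hat H_r\Sigma_r^{1/2}\|_*$. Up to a negligible error, each summand is at most

$$\sum_jh_js_j|V^{1/2}z_j|\lesssim\sum_jh_js_j\,\mathbb E|\langle z_j,X-x_r\rangle|=\tilde O(M),$$

by (S2) and (6). This proves (c).

The left side of (6) also bounds $|\Sigma_r^{1/2}H_r(x-x_r)|$. Apply this at $x=\mathbb EX$ and at $x=x_R$. Then (7) gives $|\Sigma_R^{-1/2}(\mathbb EX-x_R)|=\tilde O(M)$. Together with (c), this proves (b).

Each minimization starts from a ball of radius $\mathcal N^{O(1)}$ and uses $O(M\iota)$ gradients [25]. Round them to accuracy $\delta^C$. A rounded cut removes a point only if its value is at least the current value minus $\delta^C\mathcal N^{O(1)}$. By smoothness, the iterate with the smallest reported gradient is then accurate enough. Each iteration therefore costs $\tilde O(M^2)$ bits, including the Hessian. □

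In Lemmas 2 and 3, the process (2) is stationary.

**Lemma 2.** The step $\mathcal K$ is self-adjoint in $L^2$. Its norm on mean-zero functions is at most $1-1/(4J+16)$.

*Proof:* Reversing time in (2) amounts to negating the momenta, which gives self-adjointness. Write $\overline\phi$ for the time average of $\phi$ over $[0,\tau]$. The law of $\theta$ gives $\langle\phi,\mathcal K\phi\rangle=\|\overline\phi\|_2^2\ge0$. By (S3), it suffices to bound this for $\phi=-\mathcal L\psi$. Define

$$u=-\frac d{ds}\langle\nabla\psi(X),p\rangle=\phi+\Delta\psi-\Big\langle p+\sum_lv_l,\nabla^2\psi\,p\Big\rangle .$$

Given $X$, this has mean $\phi$ and variance $(J+3)\|\nabla^2\psi\|_F^2$. With $\beta=1/(J+4)$, (S3) yields $\|u\|_2^2\le\|\phi\|_2^2/\beta$. Hence $\|\phi-\beta u\|_2^2\le(1-\beta)\|\phi\|_2^2$.

The Poincaré inequality gives $\|\nabla\psi\|_2\le\sigma\|\phi\|_2$. Since $u$ is a time derivative, $\|\overline u\|_2\le2\sigma\|\phi\|_2/\tau=\|\phi\|_2/4$. Therefore

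$$\|\overline\phi\|_2\le\big(\sqrt{1-\beta}+\beta/4\big)\|\phi\|_2\le(1-\beta/4)\|\phi\|_2.\qquad\square$$

The next lemma is the core of the method. The force can be very large, but each of its frequency bands can be hidden in the noise of the momentum with the matching friction.

**Lemma 3.** Suppose $\mathbb EU(G)-\min U\le2D$, where $D\ge M$, and $\nabla^2U\preceq2^JI$. There are controls $a=(a_0,\dots,a_J)$, causal and linear in the path $\nabla U(X)$, with two properties:

1. $X$ is a causal function, not involving $U$, of the initial state and the paths $\zeta_l=B_l+\int a_l\,ds$.
2. $\mathbb E\int_0^\tau|a|^2ds\lesssim J^3D\tau$.

*Proof:* Let $q(s)=p_s-p_0=-\int_0^s\nabla U(X)$, with $q(s)=0$ for $s<0$. Convexity gives

$$\langle\nabla U(X),G\rangle\le\langle\nabla U(X),X\rangle+U(G)-U(X).$$

Thus $\mathbb E\langle\nabla U(X),G\rangle\le M+2D$ under *every* coupling of $X$ with a standard Gaussian. Both $p_s$ and $-p_{s+h}$ are standard Gaussian, so

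$$\mathbb E|q(s+h)-q(s)|^2=\int_s^{s+h}\mathbb E\langle\nabla U(X_u),p_s-p_{s+h}\rangle\,du\le6Dh.\tag{8}$$

In addition, $\|q\|_2\le2\sqrt M$ and $\|q'\|_2^2=\mathbb E\Delta U\le2^JM$.

Define the causal averages $A_ly(s)=\int_0^\infty2^le^{-2^lu}y(s-u)\,du$, which satisfy $(A_ly)'=2^l(y-A_ly)$. Let $v_l^\circ$ solve the equation for $v_l$ with the force removed. Then $v_l=v_l^\circ+q-A_lq$, and so

$$X'=p_0+\sum_lv_l^\circ+w,\qquad w=q+\sum_l(q-A_lq).$$

Split $w=\sum_lw_l$, where $w_0=A_0w$, $w_l=(A_l-A_{l-1})w$ for $0<l<J$, and $w_J=w-A_{J-1}w$. Put

$$a_l=2^{-(l+1)/2}(w_l'+2^lw_l).$$

Then $\xi_l=v_l^\circ+w_l$ solves $d\xi_l=-2^l\xi_l\,ds+2^{(l+1)/2}d\zeta_l$, and $X'=p_0+\sum_l\xi_l$. This proves the first property.

By (8) and Minkowski's inequality, $\|w(s+h)-w(s)\|_2\lesssim J\sqrt{Dh}$. Hence $\|w-A_lw\|_2\lesssim J\sqrt{D2^{-l}}$, which gives $\|a_l\|_2\lesssim J\sqrt D$ for $0<l<J$. The same bound holds for $l=0$ because $\|w\|_2\lesssim J\sqrt M$. It holds for $l=J$ because $\|w'\|_2\lesssim J\sqrt{2^JM}$. □

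By linearity, $a=\sum_ka^k$, where node $k$ can compute $a^k$ along any public path $\zeta$. We now convert the energy $\int|a|^2$ into bits.

**Lemma 4.** Let node $k$ know a causal functional $a^k$ bounded by $\Lambda_1$. Put $a=\sum_ka^k$, and let $d\zeta=a(\zeta)\,ds+dB$ on $[0,\tau]$. There is a protocol whose public output can be coupled with $\zeta$ as follows. With probability at least $1-\delta$, the output equals $\zeta$ and each node uses at most

$$\Big(1+\int_0^\tau|a|^2ds\Big)\log^C(2+K\Lambda_1\tau/\delta)\quad\text{bits}.$$

*Proof:* Let $\iota'$ be a large multiple of this logarithm. Put $\delta'=e^{-\iota'}$ and $\omega=c/\iota'^2$. Divide $[0,\tau]$ into $2^\nu$ equal cells, each of energy at most $\omega$ on every path. We can arrange $2^\nu\delta'\ll\delta$.

The path is generated in blocks. Suppose it is known up to a grid time $s_0$; integrals below ignore earlier times. One *trial* draws a Brownian continuation of $\zeta$ from the shared randomness, together with independent Brownian motions $W_0,\dots,W_b$, where $b=O(\iota')$.

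*Stopping.* For a dyadic interval $I$, let $E(I)=\int_I|a|^2$ and

$$\hat E(I)=\frac1b\sum_{l=1}^b\Big(\int_I\langle a,dW_l\rangle\Big)^2 .$$

Each integral is a sum of local integrals, which the nodes send rounded to $\delta'/K$. Given $\zeta$, the exact integrals are independent $N(0,E(I))$ variables. With probability $1-O(\delta')$, all intervals therefore satisfy

$$E/2-\omega/100\le\hat E\le2E+\omega/100.\tag{9}$$

Let $S$ be the first right endpoint of a dyadic interval with $\hat E>\omega$, or $\tau$ if there is none. This is a stopping time. Apart from its last cell, $[0,S]$ is a union of at most $\nu$ dyadic intervals with $\hat E\le\omega$. Under (9), the block energy $E_0=\int_{s_0}^S|a|^2$ is thus $O(\iota'\omega)=O(c/\iota')$. If $S<\tau$, it is at least $\omega/3$.

To find $S$, search the dyadic tree from left to right. Skip a subtree if its root has $\hat E\le\omega/8$. Otherwise process its children first, and then test its root. Under (9), a skipped subtree contains no interval with $\hat E>\omega$, and an interval that is not skipped has energy at least $\omega/20$. At each level, all but one of the latter lie inside $[0,S]$. So $O(\iota'^2)$ estimates suffice.

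*Acceptance.* The server collects

$$\alpha=\int_{s_0}^S\langle a,d\zeta\rangle,\qquad\beta=\int_{s_0}^S\langle a,dW_0\rangle$$

to accuracy $\delta'$. It accepts the block with probability $e^{\alpha-1}\cos\beta$, clipped to $[0,1]$.

Given the other variables, $\beta\sim N(0,E_0)$, so $\mathbb E\cos\beta=e^{-E_0/2}$. For small $c$, the exponential martingale inequality gives $|\alpha|,|\beta|\le1$ with probability $1-O(\delta')$. This statement and (9) hold under both the Brownian law and the true law of $\zeta$.

Since $e^{\alpha-E_0/2}$ is the Girsanov density at time $S$, the law of a trial restricted to acceptance is within $O(\delta')$ of $e^{-1}$ times the true law of the block. Thus $O(\iota')$ trials produce a block with error $O(\delta')$. Continue with fresh randomness. The errors add over at most $2^\nu$ blocks, and outside the error events there are at most $1+3\int|a|^2/\omega$ blocks. □

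**Lemma 5.** Consider a frame satisfying (a) and (b), in which $|\nabla f(0)|$ and $\|\nabla^2f\|$ are at most $(\mathcal N\iota)^C$. Suppose that for each dyadic $t$,

$$r(t)\ge\iota,\qquad r(t)\ge\sup_{u\in[t/2,t]}u\,\mathbb E_{\pi_u}|x|^2,\qquad C\sqrt{\iota\,r(t)}\le N(t)\le(\mathcal N\iota)^C.$$

1. The last point of a run is negligibly far from $\pi$ in total variation.
2. The run has overhead $\tilde O\big(D\sum_tN(t)\sigma(t)\big)$.
3. If $N(t)\ge C\iota^3r(t)/\varepsilon_1^2$, there is an event $\mathcal A$ with negligible complement on which $|\log(\hat Z/Z)|\le\varepsilon_1$. Moreover, $|\mathbb E[\hat Z/Z;\mathcal A]-1|$ is negligible.

*Proof:* The starting Gaussian is negligibly far from $\pi_T$, and the prefactor in (3) equals $Z_T$ up to negligible relative error. By (b), the same holds for $\pi_{1/T}$ against $\pi$, and for $Z_{1/T}$ against $Z$. We first analyze the ideal run, which starts from $\pi_T$ and uses exact steps.

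The function $u\mapsto\mathbb E_{\pi_u}|x|^2$ is decreasing. So (S1), (S2) and (b) justify the choice of $\sigma(t)$. By Lemma 2, the steps taken at each temperature contract mean-zero functions by a factor $\delta$.

*Increments.* Let $s_a=\log(d\pi_{t_{a+1}}/d\pi_{t_a})$. On $[t/2,t]$, this is $t|x|^2/(4N)$ plus a constant. By (S1), $\operatorname{Var}_{\pi_u}(|x|^2/2)\le4r/t^2$ there. The means of $s_a$ under its two measures have opposite signs and differ by at most $r/N^2$.

Put $b_a=C\sqrt{r\iota}/N\le1/2$. Concentration of $|x|$ in (S1) shows that $E_a=\{|s_a|\le b_a\}$ has probability at least $1-2\delta$ under both measures.

Let $\mathcal G=\bigcap_a\{y_a\in E_a\}$ and $S=\sum_as_a(y_a)$. Whenever $|q|\max_ab_a\le1$,

$$\mathbb E[e^{qS};\mathcal G]=\prod_a\big(\mathbb E_{\pi_{t_a}}[e^{qs_a};E_a]+O(\delta)\big).\tag{10}$$

To see this, suppose that the weighted law of $y_a$ is a multiple of $(1+e_a)\pi_{t_a}$, where $e_a$ has mean zero and $\|e_a\|_2\lesssim\delta$. Multiplying by $1_{E_a}e^{qs_a}$ changes the mass by the factor in (10). After normalization, the new density has $L^2(\pi_{t_{a+1}})$ norm $O(1)$. The contraction then gives $\|e_{a+1}\|_2\lesssim\delta$.

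Taking $q=0$ shows that $\mathcal G^c$ is negligible and that every $y_a$ is negligibly far from $\pi_{t_a}$. This proves the first claim.

*Accuracy.* Under the hypothesis of the third claim, $\sum_ab_a^2\le c\varepsilon_1^2/\iota$ and $b_a\le c\varepsilon_1/\iota$, where $c$ is as small as we wish. For $|q|\ge1$, a Taylor expansion bounds (10) by $2\exp(Cq^2\sum_ab_a^2)$.

With $q=\pm4\iota/\varepsilon_1$, the event $\mathcal A=\mathcal G\cap\{|S|\le\varepsilon_1/2\}$ has negligible complement. With $q=1$, (10) is negligibly far from 1. The case $q=2$ and the Cauchy–Schwarz inequality let us replace $\mathcal G$ by $\mathcal A$. Since $\hat Z/Z$ equals $e^S$ up to negligible relative error, the third claim follows.

*Cost.* The hypothesis of Lemma 3 holds at every temperature by (a). For $t>1$, use $\mathbb Ef(G/\sqrt t)\le\mathbb Ef(G)$.

The restriction of $\pi_{t_a}$ to $E_a$ is at most $2\pi_{t_{a+1}}$, and $\mathcal K$ preserves this bound. Outside a negligible event, each step therefore has at most twice its stationary expected energy, which is $\tilde O(D\sigma)$.

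Under the same domination, $\mathbb E\sup_s|X_s|\le\mathbb E|X_0|+\mathbb E\int|X'|\le\delta^{-O(1)}$. By Markov's inequality, clipping the local controls at a suitable $\Lambda_1=\delta^{-O(1)}$ has negligible effect. Lemma 4 then executes the step at the stated cost.

All exceptional events together have probability at most some negligible $\delta_1$. Abort the run once it exceeds $1/\delta_1$ times its budget. This adds only $O(\delta_1)$ to the failure probability and bounds the overhead unconditionally. Removing these events from $\mathcal A$ preserves the third claim. □

**Lemma 6.** Except with negligible probability, the second frame satisfies (a) and (b) with $D'$. In it, $u\,\mathbb E_{\pi_u}|x|^2\le D'\sqrt t$ for every dyadic $t\in[1/T,1]$ and every $u\le t$.

*Proof:* We treat $X_1,\dots,X_m$ as independent draws from $\pi$, which is justified after the proof. If all $|g_l|\le\iota$, the vector defining the second frame is a convex combination of $G$, $0$ and the $X_l$. The complement has probability at most $me^{-\iota^2/2}$, and $f$ grows quadratically. Since $f(0)\le D$ and $f(X_l)\le2M+2\iota$ with high probability, (a) follows.

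Let $x^+$ denote the second-frame coordinates of $x$. The new covariance is $I/4+\sum_lX_lX_l^{\mathsf T}/(4m\iota)^2$. Hence, for every $l$,

$$|x^+|\le2|x|+m\iota,\qquad|x^+|\le2|x-X_l|+5m\iota.\tag{11}$$

The first inequality gives (b).

In the first frame, define $L_y(t)=-\log\mathbb Ee^{-t|X-y|^2/2}\ge0$. Take $X'\sim\pi$, observe $Y=X'+G/\sqrt t$, and let $X''$ be an independent posterior draw given $Y$. With $V=\operatorname{Cov}(X)$, the Gibbs variational inequality gives

$$\begin{aligned}\mathbb EL_{X'}(t)&\le I(X';X'')+\tfrac t2\mathbb E|X'-X''|^2\\&\le\tfrac12\log\det(I+tV)+\operatorname{tr}\big(tV(I+tV)^{-1}\big)\\&\le\sqrt t\operatorname{tr}V^{1/2}\le D\sqrt t .\end{aligned}$$

The second line uses data processing, the Gaussian entropy bound, and the error of the best linear estimator.

By Markov's inequality, $\min_lL_{X_l}(8t)\le2D\sqrt{8t}$ with probability at least $1-2^{-m}$. Take a union bound over the dyadic $t$. Then (11) gives

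$$L^+(t):=-\log\mathbb Ee^{-t|X^+|^2/2}\le2D\sqrt{8t}+25m^2\iota^2t.$$

In the second frame, $L^+(t)=\frac12\int_0^t\mathbb E_{\pi_u}|x|^2du$, and the integrand decreases. Thus $u\,\mathbb E_{\pi_u}|x|^2\le2L^+(t)\le D'\sqrt t$. □

We now assemble the lemmas. Both frames have center and covariance bounded by $(\mathcal N\iota)^C$ in the original coordinates, so the derivative bounds of Lemma 5 hold. In any frame satisfying (a), integration by parts gives

$$u\,\mathbb E_{\pi_u}|x|^2=M-\mathbb E_{\pi_u}\langle\nabla f(x),x\rangle\le M+f(0)\le2D.$$

Together with (b), this shows that $r_1$ is admissible in the first frame. Lemma 5 thus supplies the draws used in Lemma 6, and $r_2$ is admissible in the second frame. The decisive point is that, for all $t$,

$$\sqrt{r_1(t)}\,\sigma(t)=\tilde O(M),\qquad r_2(t)\,\sigma(t)=\tilde O(M).$$

There are $O(\iota)$ dyadic intervals. Steps 1–3 of Algorithm 1 therefore cost $\tilde O(M^2)$ bits, and step 4 costs $\tilde O(M^2/\varepsilon_1^2)$. A bad second frame is included among the exceptional events of the abort rule. This proves (i).

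For (ii), all $\bar Z_i$ are within a factor $e^{0.1}$ of $Z_i$, except with negligible probability. By the third claim of Lemma 5, a proposed index $i$ is accepted with probability $Z_i/(2\bar Z_i)$ up to negligible error. This probability exceeds $0.4$. The accepted index therefore has the required PMF, and the first claim gives its parameter. Algorithm 1 is called $P+O(\iota)$ times with constant accuracy. This completes the proof of Theorem 1.

### 5.2 Proof of Theorem 2

Set

$$r=M/\lambda^{10},\qquad N=\lceil r^2\lambda^4/\varepsilon^2\rceil,\qquad\alpha=r/N,\qquad\rho=\lambda^4/\sqrt N\le1/10.$$

Choose $\vartheta$ with $\mathbb P(g>\vartheta)=\alpha$, so that $1\le\vartheta^2\le\lambda$. Let $\ell(y)=\vartheta(y-\vartheta)_+$. Gaussian tail estimates give $\mathbb E\ell(g)\le\alpha$. For $|s-1|\le1/\lambda$, they also give

$$\mathbb E\ell(sg)\lesssim\alpha,\qquad\mathbb P(\vartheta+1/\vartheta\le sg\le3\vartheta)\ge c\alpha.\tag{12}$$

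Let $u_1,\dots,u_N$ be independent uniform unit vectors. Independently, let each $k_j$ be the sum of two fair bits with correlation $\varrho$. Up to a fixed factor, the corresponding evidence is

$$Z=\mathbb E_G\exp\Big(-\sum_jk_j\,\ell(\langle u_j,G\rangle)\Big).$$

**Lemma 7.** Let $\Phi(\varrho)=\mathbb E\log Z$. Then $\Phi'(\varrho)\ge cr$. Moreover, $|\log Z-\Phi(\varrho)|\le\varepsilon/10$ with probability at least $1-e^{-\lambda}$.

*Proof:* Remove one term, and let $\mu$ be the posterior for the remaining terms. By Jensen's inequality, its density with respect to $N(0,I)$ is at most $e^{2r}$. For a fresh direction $u$, write $\ell=\ell(\langle u,x\rangle)$ and $Y(u)=\mathbb E_\mu\ell$. We claim that

$$\|Y\|_\lambda\lesssim\alpha,\qquad\mathbb E_u\,\mu(\ell\ge1)\ge c\alpha.\tag{13}$$

Take independent $x_1,\dots,x_\lambda\sim\mu$, so that $\mathbb EY^\lambda=\mathbb E\prod_a\ell(\langle u,x_a\rangle)$. Let $\Gamma=(\langle x_a,x_b\rangle/M)_{a,b}$.

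For Gaussian $x_a$, the event $\|\Gamma-I\|>\lambda^{-2}$ has probability at most $2e^{-cM/\lambda^4}$. By the density bound and the Cauchy–Schwarz inequality, this event contributes at most $2e^{2r\lambda-cM/(2\lambda^4)}\le\alpha^\lambda$.

Every $\lambda$-dimensional marginal of $\sqrt M\,u$ has density at most twice the standard Gaussian density [26]. Outside the above event, the density of $(\langle u,x_a\rangle)_a$ is therefore at most four times that of $N(0,(1+\lambda^{-2})I)$. Now (12) gives the first bound in (13).

For the second bound, $|x|^2/M$ is within $\lambda^{-2}$ of 1 with $\mu$-probability at least $1/2$. On $[-4\sqrt\lambda,4\sqrt\lambda]$, a coordinate of $\sqrt M\,u$ has at least half the Gaussian density. Apply (12) again.

Restoring the removed term with multiplicity $k$ lowers $\log Z$ by

$$I_k=-\log\mathbb E_\mu e^{-k\ell}\in[0,kY].$$

The martingale differences of $\log Z$ thus have $L^\lambda$ norm $O(\alpha)$. Burkholder's inequality gives $\|\log Z-\Phi\|_\lambda\lesssim\lambda\sqrt N\alpha\le\varepsilon/\lambda$. Markov's inequality then proves the concentration claim.

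Finally, $k_j$ equals $0,1,2$ with probabilities $\frac{1+\varrho}4,\frac{1-\varrho}2,\frac{1+\varrho}4$. Hence $\Phi'=\frac N4\mathbb E[2I_1-I_2]$, and

$$2I_1-I_2=\log\frac{\mathbb E_\mu e^{-2\ell}}{(\mathbb E_\mu e^{-\ell})^2}\ge\tfrac12\operatorname{Var}_\mu(e^{-\ell})\ge c\,\mu(\ell\ge1)-Y^2.$$

By (13), $\Phi'\ge cN\alpha=cr$. □

**Lemma 8.** Let $a,b$ be bounded probability densities with respect to $N(0,I_N)$, with relative entropies $h_a,h_b$. Put $R_\rho=\mathbb E[a(G)b(G')]$, where $G$ and $G'$ are $\rho$-correlated standard Gaussians. For $0\le\rho\le1/2$,

$$(R_\rho+R_{-\rho})/2\ge1-3\rho^2(h_a+h_b).$$

*Proof:* By approximation, assume that $a,b$ are smooth with bounded derivatives and are bounded away from zero. Föllmer's representation [27] gives a drift $u$, adapted to a Brownian motion $B$, such that $B_1+\int_0^1u$ has density $a$ and $\mathbb E\int|u|^2=2h_a$. Let $v$ be the corresponding drift for $b$, adapted to $B'$.

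Give $B,B'$ correlation $\rho$, and put $\Psi(\rho)=\mathbb E\int\langle u,v\rangle$. By Girsanov's theorem, the pair of endpoints has relative entropy at most $(h_a+h_b-\rho\Psi(\rho))/(1-\rho^2)$ with respect to $(G,G')$. The Gibbs variational inequality yields

$$\log R_\rho\ge\frac{\rho\Psi(\rho)-\rho^2(h_a+h_b)}{1-\rho^2}.$$

In the Wiener chaos expansion, only odd orders contribute to $\Psi(\rho)-\Psi(-\rho)$. Its absolute value is therefore at most $4\rho\sqrt{h_ah_b}$. Hence

$$\log R_\rho+\log R_{-\rho}\ge-\frac{4\rho^2(h_a+h_b)}{1-\rho^2}.$$

The arithmetic–geometric mean inequality finishes the proof. □

For the reduction, let kernel $i$ read the $i$-th block of an input in $\mathbb R^{PM}$. Draw public directions $u_{ij}$ inside block $i$. Since $\ell(0)=0$, such examples affect only kernel $i$.

Give node 1 standard Gaussian vectors $G_1,\dots,G_P\in\mathbb R^N$, and give node 2 vectors $G_1',\dots,G_P'$. A node includes $u_{ij}$ in its data when coordinate $j$ of its $i$-th vector is positive. Under the null hypothesis, all these vectors are independent. Under alternative $i$, the pair $(G_i,G_i')$ has correlation $\rho$ or $-\rho$ with equal probability.

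Execute the given protocol a constant number of times. Then do so again with all of node 2's vectors negated. Let $\mathcal T$ be the complete transcript.

Condition on the public randomness. Under the null, the two nodes' inputs remain independent given $\mathcal T$. The likelihood ratio of a transcript under alternative $i$ is then $(R_\rho+R_{-\rho})/2$, where $a,b$ are the conditional densities of $G_i,G_i'$.

Let $\Delta_i$ be the total variation distance between the null and alternative $i$, for the transcript together with the public randomness. By Lemma 8 and independence under the null,

$$\sum_i\Delta_i\le3\rho^2\sum_i\big(I(\mathcal T;G_i)+I(\mathcal T;G_i')\big)\le3\rho^2H(\mathcal T)\lesssim\rho^2\cdot\text{overhead}.\tag{14}$$

Here the information quantities are conditional on the public randomness.

On the other hand, apply Lemma 7 with $\varrho=\frac2\pi\arcsin\rho$. Then $\Phi(\varrho)-\Phi(0)\ge cr\rho\ge2\varepsilon\lambda$. Except with probability $2Pe^{-\lambda}$, two things hold. Every block with independent inputs has $|\log Z-\Phi(0)|\le\varepsilon/10$. Under alternative $i$, one of the two signs gives $\log Z_i\ge\Phi(0)+\varepsilon\lambda$.

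An estimator as in (i) detects this gap, so $\Delta_1\ge c$.

A sampler as in (ii) returns a given index $i$ with probability at most $0.62$ under the null. Under alternative $i$, it returns $i$ with probability at least $0.89$ for one sign. A constant number of repetitions therefore gives $\Delta_i\ge c$ for every $i$.

Since $\rho^{-2}\ge M^2/(\varepsilon^2\lambda^{24})$, inequality (14) proves both parts of Theorem 2.

## 6 CONCLUSION

For convex losses and $M$ at least polylogarithmic, the worst-case federated cost of an evidence is $\tilde\Theta(M^2/\varepsilon^2)$ bits per node. The cost of a draw from the multi-kernel posterior is $\tilde\Theta(PM^2)$. Drawing a kernel instead of computing its probability thus removes the polynomial cost of accuracy, but not the cost of the dictionary. The least number of exchanges at these budgets remains open. So does the cost for structured dictionaries, such as Gaussian kernels on a bounded domain, to which our lower bound does not directly apply.
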